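# Item Calibration With a Bounded Number of Responses Via a Matched-Pair Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many calibration responses a three-parameter logistic item needs when the purpose is to score a later examinee on a test of $L$ items. The item parameters are arbitrary points of a compact box, and the latent trait level to be scored lies in a compact interval. Calibration examinees can be chosen at known levels from a range that contains this interval and is bounded above. We show that the number of responses need not grow with $L$. Four responses per item, two of them at a common random level, give an exactly unbiased scoring equation and mean squared error $O(1/L)$. If arbitrarily low levels are available, three responses are necessary and sufficient for this rate. If the calibration levels are confined to a fixed finite set, no fixed number of responses gives even uniform consistency. Finally, with $n$ responses per item, the minimax mean squared error relative to known item parameters is $1+(\kappa+o(1))/n$, as first $L$ and then $n$ tends to infinity. The constant $\kappa$ is the value of an explicit design problem, and two-stage designs attain it.

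**Introduction**

Items are calibrated so that later examinees can be scored, and the number of responses spent on each item limits how fast a bank can be renewed. Jones and Jin (1994) and Chang and Lu (2010) developed sequential calibration designs for the two-parameter logistic model. Chang (2012) treated the three-parameter logistic (3PL) model. He selects examinees of low ability for the guessing parameter, uses a D-optimal design for the other two parameters, and stops when a confidence ellipsoid is small enough. In his simulations this takes from about 500 to about 8,700 examinees per item on average. The reason for demanding such precision is that calibration errors affect scores (Tsutakawa and Johnson, 1990; Zhang, Xie, Song and Lu, 2011), especially when adaptive item selection capitalizes on them (van der Linden and Glas, 2000; Patton, Cheng, Yuan and Diao, 2013). This leaves open how many responses accurate scoring actually requires.

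With a bounded number of responses per item, the item parameters are incidental parameters in the sense of Neyman and Scott (1948). Their estimates are biased, and the bias need not average out over a long test. In the Rasch model it can be removed by conditioning (Andersen, 1970), but the 3PL model has no comparable sufficient statistic. Bonhomme (2012) gave a general approach to exactly unbiased estimating equations, and Chamberlain (2010) showed how exceptional root-$n$ estimation is in binary panels with two periods. Approximate methods reduce the bias as the number of observations per unit grows (Dhaene and Weidner, 2023; Beyhum, Dhaene, Pakel and Weidner, 2026). We know of no earlier result that gives the parametric rate for 3PL scores from a bounded number of responses per item, without a model for the item population.

We obtain this rate through the design. The slope of a 3PL curve is a quadratic function of its height, so two examinees at the same level carry direct information about the slope. When their common level is random, this information can be integrated up to the level of any future examinee. Integrating a differential equation to obtain relations linear in its coefficients is a familiar device (see Dattner and Klaassen, 2015). Here it is used to eliminate the item parameters exactly.

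We first describe the designs and the scoring equations. We then state the results on the smallest number of responses and on efficiency. Two numerical examples and a discussion follow, and the proofs are in the appendix.

## Design and Estimation

**Design Issues of Calibration for Scoring**

It is convenient to code a wrong answer as $Z=1$ and a correct one as $Z=0$. For an item with parameter $\gamma=(a,b,c)$, an examinee at level $x$ answers wrongly with probability

$$Q(x;\gamma)=\frac{s}{1+\exp\{a(x-b)\}},\qquad s=1-c. \tag{1}$$

Put $P=1-Q$ and $Q(-\infty;\gamma)=s$. Responses are independent given the levels and the item parameters. A prime on a function denotes differentiation in the level, and $\nabla$ denotes differentiation in $\gamma$. We assume throughout:

(C1) The item parameters are arbitrary unknown points of $\Gamma=[a_0,a_1]\times[b_0,b_1]\times[c_0,c_1]$, where $0<a_0<a_1$, $b_0<b_1$ and $0<c_0<c_1<1$.

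(C2) The level $\theta$ to be scored lies in $\Theta=[l,u]$, with $l<u$. Calibration examinees can be chosen at any known level in an interval $\mathcal X\supseteq\Theta$ that is bounded above.

A *procedure with budget $n$* collects at most $n$ responses to each of $L$ items. Each choice of item and level may be randomized and may depend on all earlier responses to all items. A new examinee then answers the $L$ items, and $\hat\theta$ is computed from all the data. The calibration cannot depend on $\theta$, since it must serve every future examinee.

The optimal scoring weight and the item information are

$$w(\theta;\gamma)=\frac{|Q'|}{PQ},\qquad I(\theta;\gamma)=w^2PQ .$$

Let $I_0>0$ be the minimum of $I$ on $\Theta\times\Gamma$. With known item parameters, the efficient asymptotic variance is $1/\sum_jI(\theta;\gamma_j)$. We therefore study

$$\rho_L(n)=\inf\ \sup_{\theta\in\Theta,\ \gamma_1,\dots,\gamma_L\in\Gamma}\ \Big\{\sum_{j=1}^LI(\theta;\gamma_j)\Big\}\,E(\hat\theta-\theta)^2 . \tag{2}$$

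The infimum is over procedures with budget $n$, and the expectation covers both calibration and testing.

**Selecting Examinees in Matched Pairs**

Equation 1 gives $Q'=-(a/s)Q(s-Q)$. Let $U$ be uniform on $\Theta$, and put $F_i(t)=E\{Q(U)^i1(U\le t)\}$ for $i=1,2$. Integration yields

$$Q(l)-Q(t)=\frac{a(u-l)}{s}\{sF_1(t)-F_2(t)\},\qquad t\in\Theta. \tag{3}$$

Two responses at the same level $U$ estimate $F_2(t)$ without bias for all $t$ at once. The next two designs use this to eliminate the unknown coefficients in Equation 3. All random choices are independent, within and across items. The argument $z$ stands for the future examinee's response.

**Design A (three responses).** Observe $Z_1$ at $U$. Draw a fair sign $\sigma$, and observe $Z_2$ at $U$ if $\sigma=-1$ and at $-\infty$ if $\sigma=1$. Observe $Z_3$ at a level $V$ chosen uniformly from $\{l,u\}$. Let $e_t(U)=u$ if $U\le t$ and $e_t(U)=l$ otherwise. Define

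$$\psi(t,z)=2\sigma Z_1Z_2\,\big[z-2Z_3\,1\{V=e_t(U)\}\big]. \tag{4}$$

The level $-\infty$ plays the part of the low-ability examinees in Chang (2012). Theorem 1 allows it to be replaced by a finite level.

**Design B (four responses).** Let $m=(l+u)/2$. Observe $Z_1,Z_2$ at $U$, and $Z_3$ at another uniform level $\tilde U$. Observe $Z_4$ at a level $V$ chosen uniformly from $\{l,m,u\}$. With $z_x=3Z_41(V=x)$, define

$$\psi(t,z)=Z_1Z_2Z_3\det\begin{pmatrix}1&0&0&z_l\\ 1&1(U\le m)&1(\tilde U\le m)&z_m\\ 1&1&1&z_u\\ 1&1(U\le t)&1(\tilde U\le t)&z\end{pmatrix}. \tag{5}$$

For each design there is a continuous positive function $B$ on $\Gamma$ such that

$$E\psi(t,z)=B(\gamma)\{z-Q(t;\gamma)\}\qquad\text{for all }t\in\Theta\text{ and all }z. \tag{6}$$

For Design A, put $g=Q(s-Q)$ and $B=Eg(U)$. Then $E\psi(t,z)=E[g(U)\{z-Q(e_t(U))\}]$. Since $g$ is proportional to $-Q'$, the value at $z=Q(t)$ is proportional to

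$$\{Q(l)-Q(t)\}\{Q(t)-Q(u)\}+\{Q(t)-Q(u)\}\{Q(t)-Q(l)\}=0 .$$

For Design B, multiply the second column by $Z_1Z_2$ and the third by $Z_3$. The columns are independent, so we may take expectations entry by entry. At $z=Q(t)$ the rows become $(1,F_2(x),F_1(x),Q(x))$ for $x=l,m,u,t$, and the determinant vanishes by Equation 3. The cofactor of $z$ is

$$B=F_2(m)F_1(u)-F_1(m)F_2(u)=E\big[Q(U)Q(\tilde U)\{Q(U)-Q(\tilde U)\}1(U\le m<\tilde U)\big]>0 .$$

This proves Equation 6. If the new examinee gives responses $Z^{(j)}$, the *matched-pair estimate* is the smallest minimizer over $t\in\Theta$ of the step function $|\sum_j\psi_j(t,Z^{(j)})|$. No item parameter is estimated.

**Selecting Examinees for Efficient Scoring**

A *design* $\xi$ is a probability measure on finitely many points of $\mathcal X$, at least three in number. Its information matrix is

$$M(\xi;\gamma)=\int\frac{\nabla Q\,\nabla Q^{\mathsf T}}{PQ}\,d\xi .$$

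This matrix is nonsingular. Indeed, the components of $\nabla(1/Q)$ span $1,e^{ax},xe^{ax}$, and a nonzero combination of these functions has at most two zeros. Evaluating $P,Q,w$ at $(\theta;\gamma)$, define

$$v(\xi,\theta,\gamma)=\frac{\nabla Q^{\mathsf T}M^{-1}\nabla Q}{PQ}+\frac{\nabla w^{\mathsf T}M^{-1}\nabla w}{w^2},\qquad \kappa=\sup_{\gamma\in\Gamma}\ \inf_\xi\ \max_{\theta\in\Theta}v(\xi,\theta,\gamma). \tag{7}$$

The first term of $v$ is the cost of estimating the item characteristic curve. The second is the cost of estimating the scoring weight.

**Two-Stage Design Procedure**

Fix a tolerance $\delta>0$. By compactness there is a finite list of designs such that, for every $\gamma\in\Gamma$, one of them has $\max_\theta v<\kappa+\delta$. By continuity we may take their weights to be multiples of $1/k$, and their support points to lie on a grid $l+h\mathbb Z$ containing $u$. We take $k\ge1/\delta$ and then refine the grid as specified in the proof. Neither $k$ nor $h$ depends on $n$ or $L$.

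Put $q=(Q(l),Q(l+h),Q(l+2h))$ and $R_i=1/Q(l+ih)$. Then

$$y:=e^{ah}=\frac{R_2-R_1}{R_1-R_0},\qquad \frac1s=R_0-\frac{R_1-R_0}{y-1},\qquad R_i=\frac1s+\Big(R_0-\frac1s\Big)y^i. \tag{8}$$

Thus $q$ is a smooth reparameterization of $\gamma$. Moreover, $s$ and the values of $Q$ on the grid are rational functions of $q$.

**Step (1) First stage.** Give the item to $\lceil n^{2/3}\rceil$ examinees at each of $l,l+h,l+2h$. Let $\tilde\gamma\in\Gamma$ minimize the distance from $q(\gamma)$ to the observed proportions. Choose from the list a design $\xi$ with $\max_\theta v(\xi,\theta,\tilde\gamma)<\kappa+\delta$. Denote its points by $x_i$ and its weights by $\xi_i$.

**Step (2) Second stage.** Collect the four responses of Design B. Then collect $r$ independent batches, with $r$ as large as the budget allows. A batch has $k\xi_i$ responses at each $x_i$, one response at each of $l,l+h,l+2h$, and two responses at a fresh uniform level $U$.

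**Step (3) Unbiased scoring terms.** For $t\in\Theta$, let $x$ be the largest grid point not exceeding $t$. Each batch gives a bounded unbiased estimate of

$$\mu=\big(q,\ p,\ F_1(u),\ F_2(u),\ G_1,\ G_2\big),\qquad p=(Q(x_i))_i,\quad G_i=F_i(t)-F_i(x).$$

We write $\mu(\gamma)$ for its true value and now treat the coordinates of $\mu$ as free variables. By Equation 8, the true values satisfy $p=\phi(q)$ for a rational map $\phi$. Let $\dot\phi$ be its Jacobian and let $\Omega=\operatorname{diag}\{\xi_i/(PQ)(x_i)\}$, both evaluated at $\tilde\gamma$. Put

$$q^*=q+(\dot\phi^{\mathsf T}\Omega\dot\phi)^{-1}\dot\phi^{\mathsf T}\Omega\,\{p-\phi(q)\}.$$

Let $\gamma^*$ and $s^*$ correspond to $q^*$, and define

$$\Phi_t(\mu)=Q(x;\gamma^*)-\{Q(l;\gamma^*)-Q(u;\gamma^*)\}\,\frac{s^*G_1-G_2}{s^*F_1(u)-F_2(u)}. \tag{9}$$

At $\mu=\mu(\gamma)$ we have $q^*=q$, and so $\Phi_t=Q(t;\gamma)$ by Equation 3.

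The function $\Phi_t$ is formed by arithmetic operations in which no divisor vanishes at any $\mu(\gamma)$. Hence $\Phi_t=N_t/N$ for polynomials $N_t$ and $N$ with $N(\mu(\gamma))\ne0$ on $\Gamma$. Only finitely many $x$ occur, so $N$ can be taken free of $t,G_1,G_2$.

Given a provisional level $t_0$, let $T$ be the third-order Taylor polynomial of $\mu\mapsto w(t_0;\gamma^*)/N(\mu)$ at $\mu(\tilde\gamma)$. Let $W$ and $H(t)$ be the U-statistics that estimate $TN$ and $TN_t$. They replace each monomial by the average of the corresponding products over distinct batches.

**Step (4) Scoring.** Let $t_0$ be the Design B estimate from the first $\lceil L^{3/4}\rceil$ items of the test. Choose $t_1\in\Theta$ with $|t_1-t_0|=L^{-1/4}$. Summing over the remaining items, put

$$\Psi(t)=\sum_j\{W_jZ^{(j)}-H_j(t)\},\qquad \hat D=\max\Big\{\frac{\Psi(t_1)-\Psi(t_0)}{t_1-t_0},\ \frac{LI_0}2\Big\}.$$

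The estimate $\hat\theta$ is the point of $\Theta$ nearest to $t_0-\Psi(t_0)/\hat D$.

## Asymptotic Properties of Estimates of Latent Trait Levels

**The Smallest Number of Responses**

The first result allows adaptive testing and inexact calibration levels. We say that a calibration has *error at most $\eta$* if two conditions hold. The records of different items are independent. Given an item's nominal levels, its responses are independent, with probabilities within $\eta$ of their nominal values.

**Theorem 1.** *Assume (C1) and (C2). Calibrate a bank of any size by Design A or Design B, with error at most $\eta$. Let $L$ distinct items be selected by any rule that does not use these calibration records. The rule may use the examinee's earlier answers and any independent data. Then the matched-pair estimate satisfies*

$$\Pr\{|\hat\theta-\theta|>C(yL^{-1/2}+\eta)\}\le e^{-y^2}\qquad(y\ge1),$$

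*where $C$ depends only on $\Gamma$ and $\Theta$. Consequently $\sup_L\rho_L(4)<\infty$. If $\mathcal X$ is unbounded below, then $\sup_L\rho_L(3)<\infty$.*

Item selection may therefore capitalize freely on an earlier calibration, provided four further responses per item are kept from it. The theorem also covers measurement error. Suppose the true calibration levels differ from the nominal ones by independent errors whose conditional means and second moments are $O(L^{-1/2})$. Taylor's formula gives $\eta=O(L^{-1/2})$, so the rate is unchanged.

**Theorem 2.** *Assume (C1) and (C2).*

*(i) We have $\rho_L(2)\to\infty$ as $L\to\infty$.*

*(ii) Fix any $n$ and any finite set $\mathcal S\subset\mathcal X$. There is a constant $d>0$ such that, for every $L$, every procedure with budget $n$ and calibration levels in $\mathcal S$ has maximum mean squared error at least $d$.*

When $\mathcal X$ is unbounded below, Theorems 1 and 2 show that exactly three responses per item are needed for the parametric rate. Part (ii) applies to any fixed design. It also applies to any fixed nonrandomized sequential rule that is run item by item and capped at $n$ responses, since such a rule can reach only finitely many levels.

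**Estimation Accuracy and Sample Size**

**Theorem 3.** *Assume (C1) and (C2), and let $\varepsilon>0$.*

*(i) For all sufficiently large $n$,*

$$1+\frac{\kappa-\varepsilon}{n}\le\liminf_{L\to\infty}\rho_L(n)\le\limsup_{L\to\infty}\rho_L(n)\le1+\frac{\kappa+\varepsilon}{n}.$$

*The lower bound also holds for procedures with arbitrary stopping rules and at most $nL$ calibration responses in expectation.*

*(ii) Fix $K\ge1$. The two-stage procedure can be tuned so that the following holds for every sufficiently large fixed $n$. Let $L$ distinct items be selected from a bank of at most $KL$ items, using only the data of Step (1) and the examinee's earlier answers. Let $J$ be the sum of $I(\theta;\gamma_j)$ over the selected items. Then, uniformly in the parameters and the selection rule,*

$$E\{J^2(\hat\theta-\theta)^2\}\le\Big(1+\frac{\kappa+\varepsilon}{n}\Big)EJ+o(L).$$

*For a nonadaptive test and $\theta$ interior to $\Theta$, we also have*

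$$\frac{\hat D(\hat\theta-\theta)}{[\sum_j\{W_jZ^{(j)}-H_j(t_0)\}^2]^{1/2}}\longrightarrow N(0,1)\quad\text{in distribution}.$$

Thus a small relative loss $\tau$ in scoring precision costs about $\kappa/\tau$ responses per item, however long the test is. The lower bound is proved with the item population known. Ignorance of that population therefore adds nothing to the minimax risk at order $1/n$.

## Numerical Examples

The following figures are evaluations of formulas, not simulations. Take $\Theta=[-2,2]$, $\theta=0$ and $(a,b,c)=(1,0,0.2)$, so that $|Q'|=0.2$ and $I=1/6$.

For Design A, $B\approx0.122$ and

$$E\psi^2=2E\big[Q(U)\{s+Q(U)\}\{Q(\theta)+2P(\theta)Q(e_\theta(U))\}\big]\approx0.709 .$$

The sandwich variance $E\psi^2/(BQ')^2$ is about 200 times $1/I$. Design A attains the parametric rate, but with a large constant.

For the design with equal weights at $-2,0,2$, the two terms of $v$ are $3$ and about $7.0$. The leading relative loss at this level is therefore about $10/n$. Most of it comes from estimating the scoring weight, which a criterion based only on the height of the curve would miss.

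## Discussion

Precise scores do not require precise estimates of individual items. They require that calibration errors average out over the test, and randomized matched pairs make this happen exactly. When the purpose of calibration is scoring, Equation 7 supplies a design criterion and Theorem 3 supplies an asymptotic sample size.

The results assume that the 3PL model is correct, and Theorem 3 assumes exactly known calibration levels. Its procedure uses polynomials of high degree, and we make no claim about its performance for moderate $n$. For adaptive tests, Theorem 3 measures precision against the information in the items actually given. It does not measure the loss from selecting less informative items. Two questions remain open: whether three responses suffice when $\mathcal X$ is bounded, and how fast $\rho_L(2)$ diverges.

## Appendix A: Proofs

By (C1) and (C2), $P$ and $Q$ are bounded away from zero on $\mathcal X\times\Gamma$, and their derivatives of each order are bounded there. Also, $|Q'|$ is bounded away from zero on $\Theta\times\Gamma$. We write $Q_j=Q(\cdot;\gamma_j)$ and $B_j=B(\gamma_j)$.

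**Proof of Theorem 1**

Put $\Psi(t)=\sum_j\psi_j(t,Z^{(j)})$ and $\bar\Psi(t)=\sum_jB_j\{Q_j(\theta)-Q_j(t)\}$, summing over the selected items. Then

$$\Psi(t)-\bar\Psi(t)=\sum_j\big[\psi_j(t,Z^{(j)})-B_j\{Z^{(j)}-Q_j(t)\}\big]+\sum_jB_j\{Z^{(j)}-Q_j(\theta)\}.$$

In the order of administration, the second sum is a martingale with bounded increments. By Azuma's inequality its sub-Gaussian norm is $O(\sqrt L)$.

For the first sum, condition on the selected items and the examinee's answers. The calibration records keep their laws and remain independent. By Equation 6, each summand has mean $O(\eta)$, uniformly in $t$. Each $\psi_j$ has the form $\zeta_{0j}+\zeta_{1j}1(U_j\le t)+\zeta_{2j}1(\tilde U_j\le t)$ with bounded random coefficients.

Center these terms and symmetrize them with independent signs. Given the records, order the items by $U_j$ or by $\tilde U_j$. The supremum over $t$ of each symmetrized part is then a maximum of partial sums of independent, bounded, symmetric variables. By the inequalities of Lévy and Hoeffding, its sub-Gaussian norm is $O(\sqrt L)$. Hence

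$$\Delta:=\sup_t|\Psi(t)-\bar\Psi(t)|\le C(y\sqrt L+\eta L)$$

with probability at least $1-e^{-y^2}$. Since $\bar\Psi(\theta)=0$,

$$C^{-1}L|\hat\theta-\theta|\le|\bar\Psi(\hat\theta)|\le|\Psi(\hat\theta)|+\Delta\le|\Psi(\theta)|+\Delta\le2\Delta .$$

This proves the tail bound. Design B uses only levels in $\Theta$, so $\rho_L(4)$ is bounded. If $\mathcal X$ is unbounded below, replace $-\infty$ in Design A by a level $x\le b_0-(\log L)/(2a_0)$. Then $0\le s-Q(x)\le L^{-1/2}$, so $\rho_L(3)$ is bounded. ∎

**Proof of Theorem 2**

Let $\bar{\mathcal X}=[-\infty,\sup\mathcal X]$, and put $f(x)=Q(x)/s=\{1+e^{a(x-b)}\}^{-1}$.

**Lemma.** *Let $\alpha$ be a finite symmetric signed measure on $\bar{\mathcal X}^2$. If $\int f(x_1)f(x_2)\,d\alpha=0$ for all $(a,b)$ in a nonempty open subset of $(0,\infty)\times\mathbb R$, then $\alpha=0$. The same conclusion holds for a finite signed measure on $\bar{\mathcal X}$ with $\int f\,d\alpha=0$.*

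*Proof.* The second assertion follows from the first, applied to $\alpha\otimes\alpha$.

For the first, $f(x)$ is bounded uniformly in $x$ on a complex neighborhood of each real $(a,b)$ with $a>0$. The integral is therefore analytic, and it vanishes for all $a>0$ and all real $b$. Letting $b\to-\infty$ shows that $\alpha$ has no mass at $(-\infty,-\infty)$.

Let $\alpha_1$ be the measure of the finite coordinate on the part of $\alpha$ where exactly one coordinate is finite. Let $\alpha_2$ be the part where both are finite, written in the variables $x=\min(x_1,x_2)$ and $r=|x_1-x_2|$. We have

$$f(x)f(x+r)=f(x+r)+\frac{f(x+r)-f(x)}{e^{ar}-1},$$

where expressions at $r=0$ are defined by continuity.

As a function of $b$, $f(x)$ is a logistic distribution function centered at $x$, whose characteristic function has no zeros. Take Fourier–Stieltjes transforms in $b$ and divide by the centered logistic characteristic function. For every real $\omega$ this gives

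$$\int e^{i\omega x}d\alpha_1+\int e^{i\omega(x+r)}d\alpha_2+\int e^{i\omega x}\,\frac{e^{i\omega r}-1}{e^{ar}-1}\,d\alpha_2=0. \tag{10}$$

The last integrand is bounded by $|\omega|/a$, and the other terms do not depend on $a$. So the last integral vanishes for every $a$. Equivalently, $\int\chi(ar)\,\lambda_\omega(dr)=0$, where

$$\chi(y)=\frac y{e^y-1},\qquad \lambda_\omega(dr)=\frac{e^{i\omega r}-1}{r}\int_xe^{i\omega x}\,\alpha_2(dx,dr).$$

The complex measure $\lambda_\omega$ is finite. Letting $a\to\infty$ shows that it has no atom at zero.

We now argue as Wiener (1932) did for Lambert summation. Differentiate in $a$, multiply by $a^{it}$, and integrate over $a>0$. The result is

$$\Big\{\int_0^\infty\chi'(y)y^{it}dy\Big\}\int r^{-it}\lambda_\omega(dr)=0 .$$

The first factor equals $-1$ at $t=0$. For $t\ne0$ it equals $-it\,\zeta(1+it)$ times the gamma function at $1+it$. The Riemann zeta function has no zeros on the line with real part one (Titchmarsh, 1986, Chapter 3). Hence $\lambda_\omega=0$.

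Disintegrate $\alpha_2$ with respect to $r$. For almost every $r$, the Fourier transform of the conditional signed measure, multiplied by $(e^{i\omega r}-1)/r$, vanishes at all rational $\omega$. The multiplier has isolated zeros, so the transform vanishes identically by continuity. Thus $\alpha_2=0$, and Equation 10 gives $\alpha_1=0$. By symmetry, $\alpha=0$. ∎

*Part (i).* We show that the parametric rate would produce an exactly unbiased scoring equation, in the spirit of van der Vaart (1991). Suppose that, along a subsequence of $L$, procedures with budget two have maximum mean squared error at most $C_1/L$. We may assume that each item receives exactly two responses. Its record $o=(x_1,x_2,z_1,z_2)$ lies in the compact space $\bar{\mathcal X}^2\times\{0,1\}^2$.

Let $p_\gamma(o)$ be the product of the two response probabilities, and let $p_\gamma(z;\theta)$ be the probability of the test response. Draw the items independently from the uniform law $\pi$ on $\Gamma$, and put $m(o)=\int p_\gamma(o)d\pi$. Let $\nu_L$ be the law of the record, averaged over items. It does not depend on $\theta$. Pass to a subsequence on which $\nu_L$ converges weakly to some $\nu$. Choose an interior point $\theta_0$ of $\Theta$ that is not an atom of $x_1$ or $x_2$ under $\nu$.

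Let $g$ be bounded with $\int g\,d\pi=0$. For small $t$, consider the model with item law $(1+tg)\pi$ and level $\theta_0+t$. Put

$$m_t(o,z)=\int p_\gamma(o)\,p_\gamma(z;\theta_0+t)(1+tg)\,d\pi .$$

The design probabilities cancel from the likelihood ratio against $t=0$, which is therefore $\prod_j(m_t/m_0)(o_j,Z^{(j)})$. Each factor has mean one, because it is the likelihood ratio for making the change in the responses to that item alone. Uniformly in $(o,z)$,

$$m_t/m_0=1+t(S+\mathcal Tg)+O(t^2),$$

where

$$S=\frac1{m_0}\int p_\gamma(o)\,\partial_\theta p_\gamma(z;\theta_0)\,d\pi,\qquad \mathcal Tg=\frac1{m_0}\int p_\gamma(o)\,p_\gamma(z;\theta_0)\,g\,d\pi .$$

Both functions are continuous. The average law of $(o_j,Z^{(j)})$ converges weakly to $\lambda(do,z)=m_0(o,z)\nu(do)/m(o)$. Hence $S$ and $\mathcal Tg$ have mean zero under $\lambda$.

Take $t=4(C_1/L)^{1/2}$. By Chebyshev's inequality, $\hat\theta$ distinguishes the two models with both error probabilities at most $1/4$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. Expanding the logarithm of each factor shows that this divergence tends to $8C_1\int(S+\mathcal Tg)^2d\lambda$.

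It follows that $S$ is at positive distance in $L^2(\lambda)$ from the space of all such $\mathcal Tg$. Let $\psi\ne0$ be the residual of $S$ after projection on the closure of this space. It has mean zero, so it is orthogonal to $\mathcal Tg$ for every bounded $g$, including constants. Define

$$\mathcal E(\gamma,\theta)=\sum_z\int\psi(o,z)\,p_\gamma(o)\,p_\gamma(z;\theta)\,\frac{\nu(do)}{m(o)} .$$

Orthogonality and continuity give

$$\mathcal E(\gamma,\theta_0)=0\ \text{ on }\Gamma,\qquad \int\partial_\theta\mathcal E(\gamma,\theta_0)\,d\pi=\int\psi S\,d\lambda>0. \tag{11}$$

Expanding the response probabilities gives $\mathcal E=\sum_{i=0}^2s^i\{A_i+sf(\theta)D_i\}$. Here $A_0$ and $D_0$ are constants. For $i=1,2$, the terms $A_i$ and $D_i$ are integrals of $f(x_1)\cdots f(x_i)$ against finite symmetric signed measures. By the choice of $\theta_0$, these measures vanish on every subset of the set where some coordinate equals $\theta_0$.

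Since $s$ ranges over an interval, the first part of Equation 11 implies

$$A_1+f(\theta_0)D_0=0,\qquad A_2+f(\theta_0)D_1=0,\qquad D_2=0 .$$

In each of the first two equations, the two terms are represented by mutually singular measures. The lemma makes their sum zero, so each is zero. Thus $D_0=D_1=D_2=0$, and $\mathcal E$ does not depend on $\theta$. This contradicts the second part of Equation 11.

*Part (ii).* Let $\mathcal P$ be the finite-dimensional space of functions on $\Gamma$ that are polynomials of degree at most $n$ in the values $Q(x;\gamma)$, $x\in\mathcal S$. It contains the constants and the likelihood of every possible record. Choose an interior $\theta_0$ outside the countable additive group $\mathcal G$ generated by $\mathcal S$.

Suppose $A+Q(\theta_0)D=0$ with $A,D\in\mathcal P$. In the coordinates $a$, $s$ and $z=e^{-ab}$, this reads

$$A+sD+ze^{a\theta_0}A=0 .$$

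After denominators are cleared, the first two terms are sums of exponentials in $a$ with exponents in $\mathcal G$. The last term has exponents in the disjoint set $\theta_0+\mathcal G$. Hence $A=D=0$.

Therefore, if $\{\varphi_i\}$ is a basis of $\mathcal P$, the functions $\varphi_i$ and $\varphi_iQ(\theta)$ have an invertible Gram matrix in $L^2(\pi)$ for $\theta$ near $\theta_0$. Fix $\theta_1\neq\theta_0$ close enough to $\theta_0$. Adding a small combination of these functions to the uniform density then gives a probability measure $\pi_1$ with

$$\int\varphi_i\,d\pi_1=\int\varphi_i\,d\pi,\qquad\int\varphi_iQ(\theta_1)\,d\pi_1=\int\varphi_iQ(\theta_0)\,d\pi .$$

The data have the same law under $(\pi_1,\theta_1)$ as under $(\pi,\theta_0)$, for every procedure and every $L$. We may take $d=(\theta_1-\theta_0)^2/4$. ∎

**Proof of Theorem 3**

*The lower bound in (i).* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a parameter has a smooth compactly supported prior with information matrix $I_\pi$, and the data have prior-averaged information matrix $M$. Then any estimate of a smooth function $\varphi$ satisfies

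$$E(\hat\varphi-\varphi)^2\ge(E\nabla\varphi)^{\mathsf T}(M+I_\pi)^{-1}E\nabla\varphi .$$

Fix $\gamma_0\in\Gamma$ with $\kappa_0:=\inf_\xi\max_\theta v(\xi,\theta,\gamma_0)>\kappa-\varepsilon/2$. Draw the items independently from a smooth prior $\pi$ with finite information, supported in $\Gamma$ within distance $\delta$ of $\gamma_0$. The constants $C$ below do not depend on $\delta,n,L$ or the procedure.

Given the calibration data, the item parameters remain independent. Let $\bar Q_j$ be the posterior mean curve, and put $\bar w_j=|\bar Q_j'|/\{\bar Q_j(1-\bar Q_j)\}$. The score for $\theta$ from item $j$ is $\bar w_j(\bar Q_j-Z^{(j)})$. It is a conditional expectation of the known-parameter score $w_j(Q_j-Z^{(j)})$. The expected information lost is thus their mean squared difference,

$$\ell_j(\theta)=E\{P_jQ_j(w_j-\bar w_j)^2+\bar w_j^2(Q_j-\bar Q_j)^2\}. \tag{12}$$

Let $M_j$ be the expected sum of $\nabla Q\nabla Q^{\mathsf T}/(PQ)$ over the calibration responses to item $j$. The score for $\gamma_j$ is a martingale with bounded increments, so $M_j$ is its information matrix, also under any stopping rule with finite mean. Replacing $\gamma_j$ by $\gamma_0$ changes each summand by $O(\delta)$.

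Consider the expected distribution of the calibration levels over all items. By Carathéodory's theorem, it has the same information matrix at $\gamma_0$ as a finitely supported measure. Mix in a fixed design with weight of order $\delta$. For $n\ge n_0(\delta)$, this gives a design $\xi$ such that

$$\frac1L\sum_j(M_j+I_\pi)\le n(1+C\delta)M(\xi;\gamma_0),\qquad \|M(\xi;\gamma_0)^{-1}\|\le C/\delta .$$

Choose $\theta_0$ with $v(\xi,\theta_0,\gamma_0)\ge\kappa_0$, and let $|\theta-\theta_0|\le\delta$. The factors $P_jQ_j$ and $\bar w_j^2$ in Equation 12 differ by $O(\delta)$ from $PQ$ and $w^2$ at $(\theta_0;\gamma_0)$. The vectors $E\nabla w$ and $E\nabla Q$ also differ by $O(\delta)$ from their values there, which is $O(\sqrt\delta)$ in the norm defined by $M(\xi;\gamma_0)^{-1}$.

Apply the van Trees inequality to $\bar w_j$ and $\bar Q_j$, and average over $j$ using convexity of matrix inversion. For small $\delta$ we obtain

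$$\frac1L\sum_j\ell_j(\theta)\ge\frac{(1-C\delta)\,I(\theta_0;\gamma_0)}{n}\big(\sqrt{\kappa_0}-C\sqrt\delta\big)_+^2\ge\frac{\kappa-\varepsilon}{n}\,\bar I(\theta),$$

where $\bar I(\theta)=\int I(\theta;\gamma)\,d\pi$.

Now give $\theta$ a smooth prior on a subinterval of $\Theta$ of length $L^{-1/4}$ containing $\theta_0$, with information $O(L^{1/2})$. The van Trees inequality bounds the Bayes risk below by

$$\big[L\bar I(\theta_0)\{1-(\kappa-\varepsilon)/n\}+o(L)\big]^{-1}.$$

If the supremum in Equation 2 equals $\rho$ for this procedure, the same risk is at most

$$\rho\,E\Big\{\sum_jI(\theta;\gamma_j)\Big\}^{-1}=\frac{\rho\{1+o(1)\}}{L\bar I(\theta_0)} .$$

The remainders are uniform in the procedure, and the lower bound follows.

*Part (ii): one item.* Condition on Step (1), and put $e=|\tilde\gamma-\gamma|$. Constants are now uniform in $\gamma,\tilde\gamma,t,t_0$ and do not depend on $n$. Unless stated otherwise, they may depend on $\delta,k,h$.

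The polynomials in Step (3) have bounded degrees and coefficients, so $W$ and $H(t)$ are bounded. By construction,

$$EW=\beta,\qquad EH(t)=\beta\,Q(t;\gamma),\qquad \beta=w(t_0;\gamma)+O(e^4). \tag{13}$$

The first two identities are exact. The third holds because the smooth function $\gamma\mapsto(TN)(\mu(\gamma))-w(t_0;\gamma)$ vanishes at $\tilde\gamma$ together with its first three derivatives.

By Hoeffding (1948), the U-statistic of a polynomial has variance $r^{-1}\sigma^2+O(r^{-2})$. Here $\sigma^2$ is the variance of the polynomial's linearization at the true mean, evaluated on one batch. We compute it first when $\gamma=\tilde\gamma$.

In this case the differential of $q^*$ is $(\dot\phi^{\mathsf T}\Omega\dot\phi)^{-1}\dot\phi^{\mathsf T}\Omega\,dp$, because the terms in $dq$ cancel. The batch estimate of $p$ has covariance $(k\Omega)^{-1}$. So the linearization of $\gamma^*$ has covariance $\{kM(\xi;\gamma)\}^{-1}$. For $W$ this gives

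$$\sigma^2=\nabla w^{\mathsf T}M^{-1}\nabla w/k .$$

The statistic $WQ(t_0)-H(t_0)$ estimates the polynomial $TN\{Q(t_0)-\Phi_{t_0}\}$, whose differential is $-w\,d\Phi_{t_0}$. In Equation 9, the derivative in $\gamma^*$ is $\nabla Q(t_0)+O(h)$. The derivatives in $F_i(u)$ are $O(h)$, and those in $G_i$ are $O(1)$. The batch estimates of $G_i$ have variance $O(h)$. These four bounds have constants independent of $h$. Given $k$, we may thus choose $h$ so small that this statistic has

$$\sigma^2\le w^2\{\nabla Q^{\mathsf T}M^{-1}\nabla Q+\delta PQ\}/k .$$

For $\gamma\ne\tilde\gamma$, both values of $\sigma^2$ change by $O(e)$.

If $Z$ is an independent response at level $t_0$, it follows that

$$\begin{aligned}E\{WZ-H(t_0)\}^2&=PQ\,EW^2+\operatorname{Var}\{WQ-H(t_0)\}\\&\le I(t_0;\gamma)\Big(1+\frac{\kappa+2\delta}{kr}\Big)+O(e^4+e/n+n^{-2}).\end{aligned} \tag{14}$$

As $n\to\infty$, $kr/n\to k/(k+5)\ge1/(1+5\delta)$. For small $\delta$ and large $n$, the factor in parentheses is at most $1+(\kappa+\varepsilon/2)/n$.

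*Part (ii): the whole test.* The map $\gamma\mapsto q$ is bi-Lipschitz on $\Gamma$, so Step (1) gives $E(e_j^4+e_j/n)=O(n^{-4/3})$. Fix $n$. For a constant $C$ depending on $K$ but not on $n$, consider the event

$$\sum_{\text{bank}}(e_j^4+e_j/n)\le CLn^{-4/3},\qquad |t_0-\theta|\le L^{-1/3}.$$

By Hoeffding's inequality and Theorem 1, its complement has probability $o(L^{-1})$. Since $\hat\theta\in\Theta$, the complement contributes $o(L)$ to $E\{J^2(\hat\theta-\theta)^2\}$. The event is determined by the time $t_0$ is computed, and we work on it from now on.

The selection rule never uses the batches. Reveal an item's batches when that item is administered. By Equation 13,

$$\Psi(t)=\mathcal M(t)+D(t-\theta)+O\{L(t-\theta)^2\},\qquad D=\sum_j\beta_j|Q_j'(\theta)|,$$

where $\mathcal M(t_0)$ and $\mathcal M(t_1)$ are sums of bounded martingale differences. Their fourth moments are $O(L^2)$. Since $I=w|Q'|$,

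$$J/D=1+O(n^{-4/3})+o(1).$$

In particular, $D\ge LI_0/2$ for large $n$ and $L$. Hence $\|\hat D-D\|_4=O(L^{3/4})$. Before projection on $\Theta$, the error of the estimate is

$$-\frac{\mathcal M(t_0)}D+\Big\{t_0-\theta+\frac{\mathcal M(t_0)}D\Big\}\Big(1-\frac D{\hat D}\Big)+O(L^{-2/3}). \tag{15}$$

The terms after the first have root mean square $O(L^{-7/12})$, and projection can only reduce the error.

Replacing a response at $t_0$ by one at $\theta$ changes Equation 14 by $O(L^{-1/3})$. Summing conditional variances over the selected items therefore gives

$$E\mathcal M(t_0)^2\le\Big\{1+\frac{\kappa+\varepsilon/2}n+O(n^{-4/3})\Big\}EJ+o(L).$$

Together with Equation 15, this proves the inequality in (ii) for large $n$. The case $K=1$ is the upper bound in (i).

For a nonadaptive test, condition on Step (1) and on $t_0$. The summands of $\Psi(t_0)$ are then independent and bounded, with means $O(L^{-1/3})$. Their total variance is at least $\sum_j\beta_j^2P_j(\theta)Q_j(\theta)$, which is of order $L$. The Lindeberg theorem applies to $\mathcal M(t_0)$, and the sum of squared summands divided by its variance tends to one in probability. For interior $\theta$, the projection is inactive with probability tending to one. Equation 15 now gives the normal limit. ∎
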